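\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newtheorem*{definition}{Definition}

\title{Minimax rates for random coefficient regression with several regressors and any polynomial design tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holzmann and Meister found the pointwise minimax rate for the coefficient density in the linear random coefficient model over H\"older classes. Their theorem concerns one regressor with tail parameter $\beta>1$, and it requires a side condition on the characteristic function of the coefficients. We determine the minimax rate for any number $d$ of regressors and every $\beta>-1$. The side condition is not needed, and the design density may be unknown and discontinuous. The exponent of the rate changes form at $\beta=d/(d+1)$ and at $\beta=1$, and we identify the exact logarithmic factors at both points. The rate is attained by a weighted kernel estimator whose weights solve a convex minimization problem. We also obtain the minimax rate for the uniform risk and the exact order of the loss incurred by adaptation to the smoothness.
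\end{abstract}

\section{Introduction}

We study independent and identically distributed (i.i.d.) observations $(X_j,Y_j)\in\R^d\times\R$, $j=1,\ldots,n$, from the linear random coefficient model
\begin{equation}\label{eq:model}
Y_j=A_{0,j}+A_{1,j}X_{1,j}+\cdots+A_{d,j}X_{d,j}.
\end{equation}
The unobserved i.i.d.\ vectors $A_j=(A_{0,j},\ldots,A_{d,j})$ are independent of the regressors and have a Lebesgue density $f_A$. Our aim is the minimax rate for estimating $f_A$ under local H\"older smoothness when the density $f_X$ of the regressors decays polynomially.

Nonparametric estimation in \eqref{eq:model} goes back to \cite{BH92} and \cite{BFH96}. For several regressors, \cite{HKM10} obtain the $L_2$ rate of a kernel estimator when the design has Cauchy-type tails and $f_A$ has bounded support. The tests of \cite{DEPS19} likewise use a Cauchy design in the model with intercept. Such designs correspond to tomography with uniformly spread directions, where pointwise estimation is treated in \cite{C01} and \cite{BS23}. Unevenly weighted directions in a planar white noise model are analyzed in \cite{HH16}, and penalized likelihood for boundedly supported $f_A$ in \cite{DMR21}. Designs which miss an open set of directions are the subject of \cite{GG22} and \cite{Ch26}, under restrictions on the tails or the support of the coefficients; see also \cite{HM24} for matching estimators in this context.

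The closest work, and our starting point, is Holzmann and Meister \cite{HM20}. For $d=1$ and $f_X(x)\asymp(1+|x|)^{-\beta-2}$ with $\beta>1$, they prove that the pointwise minimax risk over a H\"older class of order $\alpha$ is of order $n^{-2\alpha/((\alpha+2)(\beta+1))}$. Their class includes a global condition on the gradient of the characteristic function of $A_j$. For $\beta<1$ they state the upper bound $n^{-2\alpha/(2\alpha+4)}$, and they give no lower bound for $\beta\le1$. They leave the case of several regressors open. We are not aware of a later solution of these problems.

We work under the following condition.

\begin{ass}[Design density]\label{ass:design}
There are $\beta>-1$, $c_X,C_X>0$ and a non-empty open cone $\Gamma\subseteq\R^d$ with vertex $0$ such that
\begin{align}
f_X(x)&\ge c_X(1+|x|)^{-\beta-d-1}\quad\text{for all }x\in\R^d,\label{eq:below}\\
f_X(x)&\le C_X(1+|x|)^{-\beta-d-1}\quad\text{for all }x\in\Gamma.\label{eq:above}
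\end{align}
\end{ass}

The restriction $\beta>-1$ is forced by integrability. The assumption covers the multivariate $t$-distribution with $\beta+1$ degrees of freedom. It also covers independent $t$-distributed regressors whose degrees of freedom add up to $\beta+1$.

Put $\beta_*=d/(d+1)$. Our main result is that the minimax mean squared error at a point has the order
\begin{equation}\label{eq:rate}
r_n=r_n(\alpha)=
\begin{cases}
n^{-\frac{2\alpha}{2\alpha+2d+1}}, & -1<\beta<\beta_*,\\[1mm]
\big((\log n)^{\frac1{d+1}}/n\big)^{\frac{2\alpha}{2\alpha+2d+1}}, & \beta=\beta_*,\\[1mm]
n^{-\frac{2\alpha}{2\alpha+(d+1)(\beta+1)}}, & \beta_*<\beta<1,\\[1mm]
\big((\log n)/n\big)^{\frac{\alpha}{\alpha+d+1}}, & \beta=1,\\[1mm]
n^{-\frac{2\alpha}{(\alpha+d+1)(\beta+1)}}, & \beta>1.
\end{cases}
\end{equation}
No condition on the characteristic function is imposed. The last line with $d=1$ is the rate of \cite{HM20}, now attained over a larger class. Already for $d=1$, the first three lines improve their bound for $\beta<1$ by a power of $n$ and reveal a transition at $\beta=1/2$. We also sharpen their two further theorems. The logarithmic factor in their uniform risk bound can be removed. The factor in their adaptive bound can be reduced, and we show that the reduced factor is necessary.

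We keep the Fourier inversion kernel used in \cite{HKM10} and \cite{HM20}, but replace the spacings of \cite{HM20} by weights which minimize a bound on the conditional risk. This principle comes from minimax linear estimation \cite{D94} and from balancing weights in causal inference \cite{K17,HMZ19,HW21}. The comparison with infeasible inverse density weights in our analysis also comes from that literature. The truncation of sparse directions, and the use of elongated band-limited perturbations in the lower bound, are ideas of \cite{HM20}. What we add is a sharp bound on the variance and imbalance that a bounded density can produce, and least favorable densities on many scales which match this bound.

Section \ref{sec:est} defines the estimator. The minimax theorems are stated in Section \ref{sec:bounds}, and the results on adaptation in Section \ref{sec:adapt}. Section \ref{sec:proofs} contains the proofs, followed by three lemmas on weighted sums.

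Throughout, $D=d+1$, and points of $\R^D$ are written $b=(b_0,b')$ with $b'\in\R^d$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $F^{ft}(\xi)=\int e^{i\xi\cdot b}F(b)\di b$. The symbol $\lesssim$ denotes an inequality up to a factor depending only on fixed quantities, such as the kernel and the parameters of the model and the class, and $\asymp$ denotes such inequalities in both directions. We use \eqref{eq:rate} for real indices $N\ge3$ as well, and set $h_N=r_N^{1/(2\alpha)}$.

\section{The estimator}\label{sec:est}

Normalize the observations by
\[
\Theta_j=\frac{(1,X_j)}{\sqrt{1+|X_j|^2}},\qquad U_j=\frac{Y_j}{\sqrt{1+|X_j|^2}}=\Theta_j\cdot A_j .
\]
The directions $\Theta_j=(\Theta_{0,j},\ldots,\Theta_{d,j})$ lie in the hemisphere $S=\{\theta\in\R^D:|\theta|=1,\ \theta_0>0\}$. By \eqref{eq:below}, their density with respect to the surface measure $\mathrm d\theta$ satisfies
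\begin{equation}\label{eq:ftheta}
f_\Theta(\theta)=\theta_0^{-D}f_X(\theta'/\theta_0)\gtrsim\theta_0^\beta .
\end{equation}

\begin{ass}[Kernel]\label{ass:kernel}
The function $w:\R\to[0,1]$ is even and infinitely differentiable, vanishes outside $[-1,1]$, and equals $1$ near $0$.
\end{ass}

We fix such a function for the rest of the paper and define
\[
K(u)=\frac1{(2\pi)^D}\int_\R w(t)|t|^de^{itu}\di t,\qquad
\tilde w(b)=\frac1{(2\pi)^D}\int_{\R^D}w(|\xi|)e^{i\xi\cdot b}\di\xi .
\]
The function $K$ is real and even, with $|K|\le1$. The second distributional derivatives of $w(t)|t|^d$ and $tw(t)|t|^d$ are finite measures, so that
\begin{equation}\label{eq:K}
|K(u)|+|K'(u)|\lesssim(1+|u|)^{-2}.
\end{equation}
The Schwartz function $\tilde w$ integrates to one, and all its moments of positive order vanish. Polar coordinates with signed radius give
\begin{equation}\label{eq:polar}
\tilde w(b)=\int_SK(\theta\cdot b)\di\theta .
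\end{equation}

For a bandwidth $h\in(0,1/2]$ and weights $W=(W_1,\ldots,W_n)\in\R^n$, consider
\begin{equation}\label{eq:est}
\hat f_A(a;h,W)=h^{-D}\sum_{j=1}^nW_j\,K\Big(\frac{U_j-\Theta_j\cdot a}{h}\Big)
\end{equation}
as an estimator of the smoothed density $\tilde f_A(a;h)=\int\tilde w(b)f_A(a+hb)\di b$. Its bias and variance given the design are governed by
\[
\Delta_W(b)=\sum_{j=1}^nW_jK(\Theta_j\cdot b)-\tilde w(b),\qquad
V_W(b)=\sum_{j=1}^nW_j^2K^2(\Theta_j\cdot b).
\]
Thus $\Delta_W$ is the error of $W$ as a quadrature rule for \eqref{eq:polar}. We measure the size of a function $F\ge0$ on $\R^D$ by
\[
\cM_h(F)=\sup\Big\{\int Fg\ :\ 0\le g\le h^D,\ \int g\le1\Big\}.
\]
For $\lambda\ge1$ let
\begin{equation}\label{eq:crit}
\cC(W;h,\lambda)=\cM_h(\Delta_W^2)+\lambda\,\cM_h(V_W)+\lambda^2|W|_\infty^2 .
\end{equation}
This function of $W$ is convex, continuous and coercive. Let $\hat W(h,\lambda)$ be a minimizer, chosen as a measurable function of the design, and let $\cC_n(h,\lambda)$ be the minimal value. The criterion involves neither $f_X$ nor $\beta$, and no truncation parameter has to be selected.

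\section{Upper and lower risk bounds}\label{sec:bounds}

Fix arbitrary constants $c_A,r_A,c_M>0$.

\begin{definition}
Let $a\in\R^D$ and $\alpha>0$, and let $s$ be the largest integer strictly below $\alpha$. The class $\cF(a,\alpha)$ consists of all probability densities $f\le c_M$ on $\R^D$ which are $s$ times continuously differentiable on the ball $\{b:|b-a|<r_A\}$ and satisfy
\begin{equation}\label{eq:holder}
|\partial^\nu f(b)-\partial^\nu f(a)|\le c_A|b-a|^{\alpha-s}
\end{equation}
on this ball for all multi-indices $\nu$ of order $s$. For $Q\subseteq\R^D$ we put $\cF(Q,\alpha)=\bigcap_{a\in Q}\cF(a,\alpha)$.
\end{definition}

For $d=1$, the class of \cite{HM20} is the subset of $\cF(a,\alpha)$ on which $f^{ft}$ is weakly differentiable with
\begin{equation}\label{eq:side}
[f]:=\int\operatorname*{ess\,sup}_{y\in\R}|\nabla f^{ft}(x,y)|\di x\le c_B .
\end{equation}
Our upper bound does not use this condition.

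\begin{thm}\label{T:up}
Let $d\ge1$ and $\alpha>0$, and suppose that \eqref{eq:below} holds for some $\beta>-1$. If $h\asymp h_n$, then
\[
\sup_{f_A\in\cF(a,\alpha)}\E_{f_A}\big|\hat f_A\big(a;h,\hat W(h,1)\big)-f_A(a)\big|^2=\mathcal O(r_n).
\]
\end{thm}

The matching lower bound holds for every design satisfying \eqref{eq:above}, even if $f_X$ is known.

\begin{thm}\label{T:low}
Let $d\ge1$ and $\alpha>0$, and suppose that \eqref{eq:above} holds for some $\beta>-1$. Then
\[
\liminf_{n\to\infty}\ r_n^{-1}\inf_{\hat f_n}\sup_{f_A\in\cF(a,\alpha)}\E_{f_A}\big|\hat f_n(a)-f_A(a)\big|^2>0,
\]
where the infimum is over all estimators. For $d=1$ and $a=0$, this remains true if \eqref{eq:side} is imposed with any $c_B\ge3$.
\end{thm}

Hence \eqref{eq:rate} is the minimax rate under Assumption \ref{ass:design}. For $d=1$ and $a=0$ it is also the minimax rate over the class of \cite{HM20}.

\medskip
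\textit{The three regimes.} The following picture guides the proofs. A perturbation of height $h^\alpha$, of width $h$ in the slopes and of length $Th$ in the intercept can be made invisible unless $|X_j|\asymp T$. It is hardest to detect if $f_A$ has much of its mass in a thin tube along the same axis. For $\beta<\beta_*$ the worst case is $T\asymp1$, as in ordinary tomography. For $\beta_*<\beta<1$ it is $T\asymp h^{-D}$, where a tube of this shape first has room for a fixed share of the mass of a bounded density. For $\beta>1$ it is $T\asymp h^{-D-\alpha}$, where the perturbation itself has mass of order one. At the two transition points, logarithmically many values of $T$ can be combined.

\medskip
We turn to the uniform risk, for which we modify the criterion. Split a weight vector as $W=\sum_{k\ge1}W^{(k)}$. Here $W^{(1)}$ retains the entries with $\Theta_{0,j}\le2h^D$, and $W^{(k)}$, $k\ge2$, retains those with $2^{k-1}h^D<\Theta_{0,j}\le2^kh^D$. Put
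\begin{align*}
\Pi_\lambda(W)&=\big\{\lambda\,\cM_h(V_W)+\lambda^2|W|_\infty^2+e^{-\lambda}|W|^2\big\}^{1/2},\\
\cU(W;h)&=\cM_h(\Delta_W^2)+\Big(\min\Big\{\Pi_{\log n}(W),\ \sum_{k\ge1}\Pi_k(W^{(k)})\Big\}\Big)^2 .
\end{align*}
Let $\check W(h)$ be a measurable minimizer of the continuous and coercive function $\cU(\cdot\,;h)$.

\begin{thm}\label{T:unif}
Let Assumption \ref{ass:design} hold, and let $Q\subset\R^D$ be a compact rectangle with non-empty interior. Put $N=n/\log n$ if $\beta\le\beta_*$, and $N=n$ if $\beta>\beta_*$. Then, as $n\to\infty$,
\[
\inf_{\hat f_n}\sup_{f_A\in\cF(Q,\alpha)}\E_{f_A}\Big[\sup_{a\in Q}\big|\hat f_n(a)-f_A(a)\big|^2\Big]\asymp r_N .
\]
The rate is attained by $\hat f_A(\cdot\,;h,\check W(h))$ with $h\asymp h_N$.
\end{thm}

So for $\beta>\beta_*$ the uniform and pointwise rates coincide. For $d=1$ and $\beta>1$, Theorem 3.3 of \cite{HM20} gives the larger bound $r_{n/\log n}$.

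\section{Adaptation}\label{sec:adapt}

\subsection{Unknown tail parameter}

Only the bandwidth in Theorem \ref{T:up} depends on $\beta$. If $\alpha$ is given, the bandwidth can be chosen from the design alone. Let $\cH_n=\{2^{-k}:k\in\mathbb N,\ 1\le k\le\log_2n\}$.

\begin{prop}\label{P:beta}
Let $\tilde h$ minimize $h^{2\alpha}+h^{-2D}\cC_n(h,1)$ over $\cH_n$. If \eqref{eq:below} holds for some $\beta>-1$, then
\[
\sup_{f_A\in\cF(a,\alpha)}\E_{f_A}\big|\hat f_A\big(a;\tilde h,\hat W(\tilde h,1)\big)-f_A(a)\big|^2=\mathcal O(r_n).
\]
\end{prop}

\subsection{Unknown smoothness and tail parameter}

We use Lepski's method \cite{L90} in the form of Goldenshluger and Lepski \cite{GL11}. Let $\bar c=\max(1,c_M)$. For $h\in\cH_n$ put
\begin{gather*}
\hat f_h=\hat f_A\big(a;h,\hat W(h,\log n)\big),\qquad
\hat\sigma(h)=6\,h^{-D}\{\bar c\,\cC_n(h,\log n)\}^{1/2},\\
\hat B(h)=\max_{h'\in\cH_n,\ h'\le h}\big(|\hat f_h-\hat f_{h'}|-\hat\sigma(h)-\hat\sigma(h')\big)_+ .
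\end{gather*}
Let $\hat h$ minimize $\hat B+\hat\sigma$ over $\cH_n$, and let $\hat f^{\rm ad}(a)$ be the point of $[0,c_M]$ nearest to $\hat f_{\hat h}$. Unlike the rule in \cite{HM20}, this one uses the bound $c_M$. It uses no other parameter of the class or of the design.

\begin{thm}\label{T:adapt}
Let Assumption \ref{ass:design} hold.
\begin{enumerate}
\item[(i)] For every $\alpha>0$,
\[
\sup_{f_A\in\cF(a,\alpha)}\E_{f_A}|\hat f^{\rm ad}(a)-f_A(a)|^2=\mathcal O\big(r_{n/\log n}(\alpha)\big).
\]
\item[(ii)] Let $0<\alpha<\alpha'$. Suppose that the maximal mean squared error of $\hat f_n(a)$ over $\cF(a,\alpha')$ is $\mathcal O(n^{-\epsilon}r_n(\alpha))$ for some $\epsilon>0$. Then
\[
\liminf_{n\to\infty}\ r_{n/\log n}(\alpha)^{-1}\sup_{f_A\in\cF(a,\alpha)}\E_{f_A}|\hat f_n(a)-f_A(a)|^2>0 .
\]
\end{enumerate}
\end{thm}

The power of $1/n$ in \eqref{eq:rate} increases strictly with $\alpha$. Hence (ii) applies to every estimator which is rate-optimal up to logarithmic factors on some smoother class. In this sense adaptation costs exactly the replacement of $n$ by $n/\log n$. For $d=1$ and $\beta>1$, the optimal power of $\log n$ is $2\alpha/((\alpha+2)(\beta+1))$, compared with $\alpha/(\alpha+2)$ in Theorem 4.1 of \cite{HM20}.

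\section{Proofs}\label{sec:proofs}

We take $n$ large, omit the index $f_A$ where possible, and write $\sigma_X$ for the $\sigma$-field of the design. Set
\[
\gamma=\max\{2\alpha+2d+1,\ 2\alpha+D(\beta+1),\ (\alpha+D)(\beta+1)\},\qquad
\Lambda(h)=h^\gamma(\log(1/h))^{-\iota},
\]
where $\iota=1/D$ if $\beta=\beta_*$, $\iota=1$ if $\beta=1$, and $\iota=0$ otherwise. The successive differences of the three numbers in the maximum are $D\beta-d$ and $\alpha(\beta-1)$. Hence $h_N=((\log N)^\iota/N)^{1/\gamma}$, and for $h\asymp h_N$ we have
\begin{equation}\label{eq:calib}
N^{-1}\asymp\Lambda(h)\lesssim\min\big\{h^{2\alpha+D(\beta+1)},\ h^{(\alpha+D)(\beta+1)}\big\}.
\end{equation}
In all proofs of upper bounds we assume that $\beta>0$. This is no restriction: if \eqref{eq:below} holds with $\beta\le0$, then it holds with $\beta=1/4<\beta_*$, for which the rates and estimators are the same.

\subsection{Proofs for Section \ref{sec:bounds}}

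\begin{proof}[Proof of Theorem \ref{T:up}]
Let $P$ be the Taylor polynomial of degree $s$ of $f_A(a+\cdot)$ at $0$. By \eqref{eq:holder}, $|f_A(a+b)-P(b)|\lesssim|b|^\alpha$ for $|b|<r_A$. Since $f_A\le c_M$, the polynomial $P$ is bounded on this ball uniformly over the class, and therefore so are its coefficients. The inequality thus extends to all $b\in\R^D$. The moment properties of $\tilde w$ now give
\begin{equation}\label{eq:bias}
|\tilde f_A(a;h)-f_A(a)|\lesssim h^\alpha .
\end{equation}

The probability density $g_a(b)=h^Df_A(a+hb)$ is bounded by $c_Mh^D$, so $\int Fg_a\le\bar c\,\cM_h(F)$ for all $F\ge0$. Given $\sigma_X$, the vectors $(A_j-a)/h$ are i.i.d.\ with density $g_a$. For $\sigma_X$-measurable $h$ and $W$, and every $a\in\R^D$, it follows that
\begin{align}
\big|\E[\hat f_A(a;h,W)\mid\sigma_X]-\tilde f_A(a;h)\big|^2&=h^{-2D}\Big|\int\Delta_Wg_a\Big|^2\le\bar c\,h^{-2D}\cM_h(\Delta_W^2),\label{eq:cbias}\\
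\sum_{j=1}^nW_j^2\,\E\Big[K^2\Big(\frac{U_j-\Theta_j\cdot a}h\Big)\Bigm|\sigma_X\Big]&=\int V_Wg_a\le\bar c\,\cM_h(V_W).\label{eq:cvar}
\end{align}
Consequently
\begin{equation}\label{eq:crisk}
\E\big[|\hat f_A(a;h,\hat W(h,1))-f_A(a)|^2\bigm|\sigma_X\big]\lesssim h^{2\alpha}+h^{-2D}\cC_n(h,1).
\end{equation}
For $h\asymp h_n$, Lemma \ref{L:key} gives $\E\,\cC_n(h,1)\lesssim h^{2\alpha+2D}$. The risk is therefore $\mathcal O(h^{2\alpha})=\mathcal O(r_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:low}]
Translating $A_j$ changes $Y_j$ by a known function of $X_j$, so we may take $a=0$. We construct a family of hypotheses which also serves for Theorems \ref{T:unif} and \ref{T:adapt}. Fix $\alpha'\ge\alpha$ and a compact rectangle $Q$ with $0$ in its interior. Choose $R_0\ge1$ so that the $r_A$-neighborhood of $Q$ lies in the strip $\{|b_0|<R_0\}$. Let $h$ be sufficiently small, and write $F_{\ell,t}(b)=F(b_0/\ell,b'/t)$.

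\smallskip
\emph{Step 1: building blocks.}
Let $q(b')\propto(1+|b'|^2)^{-D/2}$ be the standard Cauchy density on $\R^d$. Under $q$, the variable $x\cdot b'$ is Cauchy with scale $|x|$. Let $\varphi$ be a smooth probability density supported in $[1,2]$, and define the densities
\[
G(b)=\frac{q(b')}{\pi(1+b_0^2)},\qquad H(b)=\varphi(b_0)q(b').
\]
For integers $k\ge0$ put $\Gamma_k=\{x\in\Gamma:2^k<|x|<2^{k+1}\}$. These sets are disjoint, and by \eqref{eq:above}
\begin{equation}\label{eq:shellprob}
\Pb(X_1\in\Gamma_k)\lesssim2^{-k(\beta+1)}.
\end{equation}
Choose a real Schwartz function $\Phi$ with $\Phi(0)=1$ whose Fourier transform is even, non-negative and compactly supported in the symmetric open set $\{(u,ux):u\ne0,\ x\in\Gamma_0\}$. Then $\int\Phi=0$ and $|\Phi|\lesssim G$.

Write $\cR_xF(y)=\int F(y-x\cdot b',b')\di b'$, so that $\cR_xf_A$ is the density of $Y_1$ given $X_1=x$. Since $(\cR_x\Phi)^{ft}(u)=\Phi^{ft}(u,ux)$, we have $\cR_x\Phi=0$ for $x\notin\Gamma_0$. On the bounded set $\Gamma_0$ we have $|\cR_x\Phi(y)|\lesssim(1+|y|)^{-2}$ uniformly in $x$.

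\smallskip
\emph{Step 2: the scales.}
Let $I^*=\{k\in\mathbb N:h^{-D}\le2^k\le h^{-D-\alpha}\}$. The table specifies a set $I$ of integers, whose cardinality we call $J$, lengths $\ell_k$ and widths $t_k$ for $k\in I$, and a number $m$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c}
 & I & \ell_k & t_k & m\\ \hline
\beta<\beta_* & \{0\} & R_0 & R_0 & 1\\
\beta=\beta_* & \{k:h^{-1/4}\le2^k\le h^{-1/2}\} & 2^kt_k & (2^kJ)^{-1/D} & 1/J\\
\beta_*<\beta<1 & \{\min I^*\} & h^{-d} & h & 1\\
\beta=1 & I^* & h^{-d} & h & 1\\
\beta>1 & \{\max I^*\} & h^{-d} & h & 1
\end{array}
\]
In the second and fourth rows $J\asymp\log(1/h)$. We call a shift $z\in\R^d$ admissible if $|z|\le h^{1/2}$ in case $\beta\le\beta_*$, and if $z=0$ otherwise. In the second row, $t_k\ge h^{1/(2D)}J^{-1/D}\ge h^{1/2}$ and $\ell_k\ge h^{-d/(4D)}J^{-1/D}\to\infty$. Thus in every row, for $k\in I$ and admissible $z$,
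\begin{equation}\label{eq:scales}
\max(h,|z|)\le t_k\le\ell_k\le2^kt_k,\qquad \ell_k\ge R_0,\qquad 2^kh^{\alpha+D}\le1 .
\end{equation}
Define the probability densities $H_k=\ell_k^{-1}t_k^{-d}H_{\ell_k,t_k}$ and $\bar H=J^{-1}\sum_{k\in I}H_k$. We claim that
\[
\bar H\ge mH_k\quad(k\in I),\qquad \bar H\lesssim1 .
\]
Outside the second row all $H_k$ coincide and $\ell_kt_k^d\ge1$, so this is clear. In the second row $J\ell_kt_k^d=1$ and $\ell_{k+1}/\ell_k\ge\sqrt2$. Since $H_k$ vanishes unless $\ell_k\le b_0\le2\ell_k$, at most three summands are non-zero at any point, and the claim follows.

\smallskip
\emph{Step 3: the hypotheses.}
Let $\rho:\R\to[0,1]$ be smooth and compactly supported, with $\rho=1$ on $[-R_0,R_0]$. Put
\[
\phi_z(b)=\frac{h^\alpha}J\sum_{k\in I}\Phi_{2^kh,h}(b_0,b'-z),\qquad
\mu(b)=(1-\rho(b_0))\,\frac{h^\alpha}J\sum_{k\in I}G_{2^kh,h}(b).
\]
Both functions are uniformly bounded. We have $\int\phi_z=0$, and $\int\mu\le1$ by \eqref{eq:scales}. Set
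\[
f_*=\Big(1-\kappa-\kappa\int\mu\Big)R^{-D}G_{R,R}+\kappa(\bar H+\mu),\qquad f_z=f_*+\kappa'\phi_z .
\]
The constants $R\ge1$, $\kappa\in(0,1/4]$ and $\kappa'>0$ are chosen in this order, independently of $h$ and $z$.

All derivatives of $G$ are bounded. For large $R$, the density $R^{-D}G_{R,R}$ is therefore bounded by $c_M/2$ and satisfies \eqref{eq:holder} everywhere with constant $c_A/2$, for both $\alpha$ and $\alpha'$. The functions $\bar H$ and $\mu$ vanish on $\{|b_0|<R_0\}$. Hence $f_*\in\cF(Q,\alpha)\cap\cF(Q,\alpha')$ and $f_*\le3c_M/4$ for small $\kappa$.

If $\beta\le\beta_*$, then $2^kh\le1$ and $|z|\le1$, whence $|\phi_z|\lesssim G$. If $\beta>\beta_*$, then $|\phi_0(b)|\lesssim\mu(b)+\rho(b_0)q(b')\lesssim\mu(b)+G(b)$. In both cases $|\phi_z|\lesssim f_*$, so $f_z$ is a probability density for small $\kappa'$. The derivatives of $\phi_z$ of order $j$ are $\mathcal O(h^{\alpha-j})$. For $\nu$ of order $s$ this gives
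\[
|\partial^\nu\phi_z(b)-\partial^\nu\phi_z(\tilde b)|\lesssim h^{\alpha-s}\min(1,|b-\tilde b|/h)\le|b-\tilde b|^{\alpha-s}.
\]
Thus $f_z\in\cF(Q,\alpha)$ for small $\kappa'$. We also record that
\begin{equation}\label{eq:sep}
(f_z-f_*)(0,b')=\kappa'h^\alpha\,\Phi\big(0,(b'-z)/h\big).
\end{equation}

For $d=1$ we check \eqref{eq:side}. Scaling gives $[F_{\ell,t}]\le\ell t\,[F]$ whenever $\ell\ge t$. Since $G^{ft}(x,y)=e^{-|x|-|y|}$, we have $[G]=2\sqrt2$, and $[H]$ and $[\Phi]$ are finite. Multiplication by $\rho(b_0)$ convolves the Fourier transform in its first argument, so $[\rho F]\le\|\rho^{ft}\|_1[F]$. Shifting $\Phi_{2^kh,h}$ by $z$ increases its seminorm by at most $|z|h\int\sup_y|\Phi^{ft}(x,y)|\di x$. With \eqref{eq:scales} we get $[\bar H]+[\mu]+[\phi_z]\lesssim1$. As $2\sqrt2<3$, both $[f_*]$ and $[f_z]$ are at most $3$ when $\kappa$ and $\kappa'$ are small.

\smallskip
\emph{Step 4: the $\chi^2$-distance.}
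Put $u=y-x\cdot z$. The substitution $b'=z+hv$ yields
\[
\cR_x\phi_z(y)=\frac{h^{\alpha+d}}J\sum_{k\in I}(\cR_{x/2^k}\Phi)\Big(\frac u{2^kh}\Big).
\]
This vanishes unless $x\in\Gamma_k$ for some $k\in I$, and then only the $k$th term remains. Fix such an $x$. By \eqref{eq:scales}, $|y-\ell_k\xi|\le|u|+3|x|t_k$ for $\xi\in[1,2]$. Hence
\[
\cR_xf_*(y)\ge\kappa m\int\frac{\varphi(\xi)}{\pi|x|t_k}\Big(1+\frac{(y-\ell_k\xi)^2}{|x|^2t_k^2}\Big)^{-1}\di\xi
\gtrsim\frac m{2^kt_k}\Big(1+\frac{|u|}{2^kh}\Big)^{-2},
\]
where we used $t_k\ge h$. It follows that
\[
\int\frac{(\cR_x\phi_z)^2}{\cR_xf_*}\di y\lesssim\frac{h^{2\alpha+2d}}{J^2}\cdot\frac{2^kt_k}m\cdot2^kh .
\]
Let $\chi_z^2$ be the $\chi^2$-divergence of the law of $(X_1,Y_1)$ under $f_z$ from its law under $f_*$. By \eqref{eq:shellprob},
\begin{equation}\label{eq:chi}
\chi_z^2\lesssim h^{2\alpha+2d+1}\cdot\frac1{mJ^2}\sum_{k\in I}2^{k(1-\beta)}t_k\asymp\Lambda(h).
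\end{equation}
For the last step, note that in the five rows of the table the second factor has the respective orders
\[
1,\qquad J^{-1/D},\qquad h^{1-D(1-\beta)},\qquad h/J,\qquad h^{1+(\alpha+D)(\beta-1)} .
\]

\smallskip
\emph{Step 5: conclusion.}
For an estimator $\hat f_n$ write $e_n(f)=(\E_f|\hat f_n(0)-f(0)|^2)^{1/2}$, and take $z=0$. The likelihood ratio of the sample has second moment $(1+\chi_0^2)^n$ under $f_*$. As in the constrained risk inequality of \cite{BL96}, we apply the Cauchy--Schwarz inequality and obtain from \eqref{eq:sep} that
\begin{equation}\label{eq:two}
\kappa'h^\alpha\le\E_{f_0}|\hat f_n(0)-f_0(0)|+\E_{f_0}|\hat f_n(0)-f_*(0)|
\le e_n(f_0)+\exp(n\chi_0^2/2)\,e_n(f_*).
\end{equation}
For $h=h_n$, \eqref{eq:calib} and \eqref{eq:chi} show that $n\chi_0^2$ is bounded. Therefore $\max\{e_n(f_0),e_n(f_*)\}^2\gtrsim r_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:unif}]
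\emph{Upper bound.} Let $W$ be $\sigma_X$-measurable. We apply Lemma \ref{L:max} conditionally on $\sigma_X$, with $T_j=U_j/h$ and $b=a/h$, and bound its variance term by \eqref{eq:cvar}. We do this once for $W$ with $\lambda=\log n$. We also do it for each $W^{(k)}$ with $\lambda=k$, and add these bounds by Minkowski's inequality. Together with \eqref{eq:bias} and \eqref{eq:cbias} this gives
\[
\E\Big[\sup_{a\in Q}|\hat f_A(a;h,W)-f_A(a)|^2\Bigm|\sigma_X\Big]\lesssim h^{2\alpha}+h^{-2D}\cU(W;h).
\]
Since $\check W(h)$ minimizes $\cU$, it suffices to find weights with $\E\,\cU(W;h)\lesssim h^{2\alpha+2D}$.

If $\beta\le\beta_*$, use $|W|^2\le n|W|_\infty^2$ to get $\cU(W;h)\le2\,\cC(W;h,\log n)$, and apply Lemma \ref{L:key} with $\lambda=\log n$.

Now let $\beta>\beta_*$, and take for $W$ the weights \eqref{eq:oracle} with $\lambda=1$. Lemma \ref{L:key} bounds $\E\,\cM_h(\Delta_W^2)$ as required. Put $v_n=h^{D(1-\beta)}/n$. By \eqref{eq:calib},
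\[
v_n\lesssim h^{2\alpha+2D},\qquad nh^{D(\beta+1)}\gtrsim1 .
\]
We have $\Pi_1(W^{(1)})^2\le3|W^{(1)}|^2$. If $\beta\ge1$, the expectation of this is $\lesssim h^{2\alpha+2D}$ by Lemma \ref{L:key}. If $\beta<1$, it is $\lesssim n^{-1}\int_{\theta_0\le2h^D}\theta_0^{-\beta}\di\theta\lesssim v_n$.

For $k\ge2$ put $\epsilon_k=2^kh^D$. From \eqref{eq:ftheta},
\[
|W^{(k)}|_\infty^2\lesssim n^{-2}\epsilon_k^{-2\beta}\lesssim4^{-k\beta}v_n,\qquad
\E|W^{(k)}|^2\lesssim n^{-1}\epsilon_k^{1-\beta}\le2^kv_n .
\]
Fix $\eta$ with $\beta_*<\eta<\min(\beta,1)$. Lemma \ref{L:ridge} applies to $W^{(k)}$ with $\tau\asymp\epsilon_k^{\eta-\beta}/n$ and yields
\[
\E\,\cM_h(V_{W^{(k)}})\lesssim4^{-k\beta}v_n+n^{-1}\epsilon_k^{\eta-\beta}h^{D(1-\eta)}\lesssim2^{-k(\beta-\eta)}v_n .
\]
Hence
\[
\E\,\Pi_k(W^{(k)})^2\lesssim\big\{k2^{-k(\beta-\eta)}+k^24^{-k\beta}+(2/e)^k\big\}v_n .
\]
The square roots of the expressions in braces are summable. Minkowski's inequality completes the upper bound.

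\smallskip
\emph{Lower bound.} After a translation, $0$ is an interior point of $Q$. For $\beta>\beta_*$ the claim follows from \eqref{eq:two} with $h=h_n$, since $f_*,f_0\in\cF(Q,\alpha)$.

Let $\beta\le\beta_*$ and $h=h_{n/(c\log n)}$, with $c>0$ to be chosen. Take $C_0$ such that $|\Phi(0,v)|\le1/2$ for $|v|\ge C_0$. Consider the admissible shifts $z_i=(iC_0h,0,\ldots,0)$ for $1\le i\le M=\lfloor h^{-1/2}/C_0\rfloor$. By \eqref{eq:sep}, the densities $f_*,f_{z_1},\ldots,f_{z_M}$ have mutual uniform distance at least $\kappa'h^\alpha/2$ on $Q$.

The Kullback--Leibler divergence of the sample under $f_{z_i}$ from the sample under $f_*$ is at most $n\chi_{z_i}^2\lesssim c\log n$. On the other hand, $\log M/\log n\to1/(2\gamma)$ for every $c$. For small $c$ all these divergences are therefore below $(\log M)/10$. Under these conditions, Theorem 2.5 of \cite{T09} states that every estimator has, under one of the hypotheses, an error of at least $\kappa'h^\alpha/4$ with probability bounded away from zero. Since $h^{2\alpha}\asymp r_{n/\log n}$, the proof is complete.
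\end{proof}

\subsection{Proofs for Section \ref{sec:adapt}}

Since $\gamma>3$, the grid $\cH_n$ contains bandwidths of the orders $h_n$ and $h_{n/\log n}$.

\begin{proof}[Proof of Proposition \ref{P:beta}]
The bandwidth $\tilde h$ is $\sigma_X$-measurable, so \eqref{eq:crisk} applies to it. By the definition of $\tilde h$, the right side does not decrease if $\tilde h$ is replaced by a deterministic grid point $h\asymp h_n$. Now take expectations and use Lemma \ref{L:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:adapt}]
(i) Let $h\in\cH_n$ and $W=\hat W(h,\log n)$. By Bernstein's inequality and \eqref{eq:cvar}, with conditional probability at least $1-2n^{-2}$,
\[
h^D\big|\hat f_h-\E[\hat f_h\mid\sigma_X]\big|\le2\{\bar c\,\cM_h(V_W)\log n\}^{1/2}+3|W|_\infty\log n .
\]
Adding \eqref{eq:cbias}, we see that the event
\[
\Omega_n=\big\{|\hat f_h-\tilde f_A(a;h)|\le\hat\sigma(h)\text{ for all }h\in\cH_n\big\}
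\]
has probability at least $1-2n^{-2}\log_2n$. Its complement contributes $\mathcal O(1/n)$ to the risk, because the error of $\hat f^{\rm ad}(a)$ never exceeds $c_M$.

On $\Omega_n$, \eqref{eq:bias} implies $\hat B(h)\lesssim h^\alpha$ for all $h\in\cH_n$. The definition of $\hat B$, applied at the larger of $h$ and $\hat h$, gives
\[
|\hat f_{\hat h}-\hat f_h|\le\hat B(h)+\hat\sigma(h)+\hat B(\hat h)+\hat\sigma(\hat h)\le2\hat B(h)+2\hat\sigma(h).
\]
Hence $|\hat f^{\rm ad}(a)-f_A(a)|\lesssim h^\alpha+\hat\sigma(h)$ on $\Omega_n$. Choose a deterministic grid point $h\asymp h_{n/\log n}$. Lemma \ref{L:key} with $\lambda=\log n$ gives $\E\,\hat\sigma(h)^2\lesssim h^{2\alpha}$, which proves (i).

(ii) Take $a=0$, $N=n/(c\log n)$ and $h=h_N$ in \eqref{eq:two}. For small $c$, \eqref{eq:calib} and \eqref{eq:chi} give $n\chi_0^2\le(\epsilon/2)\log n$. Since $f_*\in\cF(0,\alpha')$, we obtain
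\[
\kappa'r_N(\alpha)^{1/2}\le e_n(f_0)+\mathcal O\big(n^{-\epsilon/4}r_n(\alpha)^{1/2}\big).
\]
The claim follows because $f_0\in\cF(0,\alpha)$ and $r_n\lesssim r_N\asymp r_{n/\log n}$.
\end{proof}

\subsection{Weighted sums}

The first lemma is a weighted version of a standard moment bound for classes with polynomial covering numbers; compare \cite{GG01}. For symmetrization, contraction, Dudley's entropy bound and the classical exponential inequalities we refer to Chapters 2 and 3 of \cite{GN16}.

\begin{lem}\label{L:max}
Let $(W_j,\Theta_j,T_j)\in\R\times S\times\R$, $j=1,\ldots,n$, be independent, not necessarily identically distributed, with $|W_j|\le B$ for a constant $B$. Put $\xi_j(b)=W_jK(T_j-\Theta_j\cdot b)$ and $v=\sup_b\sum_j\E\,\xi_j(b)^2$. Then for all $\lambda\ge1$,
\[
\E\sup_{b\in\R^D}\Big|\sum_{j=1}^n\big(\xi_j(b)-\E\,\xi_j(b)\big)\Big|^2\lesssim\lambda v+\lambda^2B^2+e^{-\lambda}\,\E|W|^2 .
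\]
\end{lem}

\begin{proof}
By \eqref{eq:K}, $K$ has bounded variation. Lemma 22(ii) of \cite{NP87} then shows that the functions $(t,\theta)\mapsto K(t-\theta\cdot b)$, $b\in\R^D$, have $L_2(P)$ covering numbers at most $(C/u)^C$ at radius $u\le1$, uniformly over probability measures $P$. Give the point $(T_j,\Theta_j)$ the mass $W_j^2/|W|^2$. It follows that the set of vectors $(\xi_j(b))_{j\le n}$ has Euclidean covering numbers at most $(C|W|/u)^C$ at radius $u\le|W|$.

Let $\hat v=\sup_b\sum_j\xi_j(b)^2\le|W|^2$, and let $\varepsilon_j$ be independent random signs. Dudley's bound gives
\[
\E_\varepsilon\sup_b\Big|\sum_j\varepsilon_j\xi_j(b)\Big|^2\lesssim\hat v\log(e|W|^2/\hat v)\le\lambda\hat v+e^{-\lambda}|W|^2 .
\]
The last step is the inequality $\log(ex)\le x$ at $x=e^{-\lambda}|W|^2/\hat v$; the case $\hat v=0$ is trivial. Let $\Sigma^2<\infty$ be the expectation of the left side. Symmetrization and contraction yield
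\[
\E\,\hat v\le v+2\,\E\sup_b\Big|\sum_j\varepsilon_j\xi_j(b)^2\Big|\le v+8B\Sigma .
\]
Thus $\Sigma^2\lesssim\lambda v+\lambda B\Sigma+e^{-\lambda}\E|W|^2$, and hence $\Sigma^2\lesssim\lambda v+\lambda^2B^2+e^{-\lambda}\E|W|^2$. By symmetrization, the expectation in the lemma is at most $4\Sigma^2$.
\end{proof}

The next lemma produces the transition at $\beta_*$. For $0<\eta<1$ and $0<h\le1/2$ define
\[
\Psi_\eta(h)=
\begin{cases}
h,&\eta<\beta_*,\\
h\,(\log(1/h))^{1/D},&\eta=\beta_*,\\
h^{D(1-\eta)},&\eta>\beta_* .
\end{cases}
\]

\begin{lem}\label{L:ridge}
Let $0<\eta<1$ and $B,\tau>0$. Let $W_j=\omega(\Theta_j)$ for a function $\omega$ on $S$ with $|\omega|\le B$ and $n\,\omega(\theta)^2f_\Theta(\theta)\le\tau\theta_0^{-\eta}$. Put
\begin{equation}\label{eq:Z}
Z(b)=\sum_{j=1}^n\big\{W_jK(\Theta_j\cdot b)-\E[W_jK(\Theta_j\cdot b)]\big\}.
\end{equation}
Then, with a constant depending only on $d$, $\eta$ and $w$,
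\[
\E\,\cM_h(Z^2)+\E\,\cM_h(V_W)\lesssim B^2+\tau\Psi_\eta(h).
\]
\end{lem}

\begin{proof}
\emph{Step 1: the mean.} We show that
\begin{equation}\label{eq:zeta}
\int_SK^2(\theta\cdot b)\,\theta_0^{-\eta}\di\theta\lesssim\zeta(b):=(1+|b'|)^{-\eta}(1+|b|)^{\eta-1}.
\end{equation}
On the unit sphere of $\R^l$, $l\ge1$, we have
\begin{equation}\label{eq:sphere}
\int(1+|u+\vartheta\cdot v|)^{-2}\di\vartheta\lesssim(1+|v|)^{-1}\qquad\text{if }|u|\le|v|/2 .
\end{equation}
This is trivial for $|v|\le1$. Otherwise, the image of the surface measure under $\vartheta\mapsto\vartheta\cdot v$ has a density $\lesssim1/|v|$ on $[-\frac34|v|,\frac34|v|]$, and outside this interval the integrand is at most $(1+|v|/4)^{-2}$.

We claim that for $0<\epsilon\le1$,
\begin{equation}\label{eq:band}
\int_{\theta\in S,\ \theta_0\le\epsilon}K^2(\theta\cdot b)\di\theta\lesssim\min\Big\{\frac1{1+|b|},\ \frac\epsilon{1+|b'|}\Big\}.
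\end{equation}
The first bound follows from \eqref{eq:K} and \eqref{eq:sphere} with $l=D$ and $u=0$. The second is clear if $|b'|\le1$, as the domain has measure $\lesssim\epsilon$. It follows from the first if $|b'|>1$ and $\epsilon|b|\ge|b'|/4$. In the remaining case $\epsilon<1/4$. We then write $\theta=(t,\sqrt{1-t^2}\,\vartheta)$, so that $\mathrm d\theta=(1-t^2)^{(d-2)/2}\di t\di\vartheta$. For each $t\le\epsilon$, \eqref{eq:sphere} applies with $l=d$, $u=tb_0$ and $v=\sqrt{1-t^2}\,b'$. Integration over $t$ proves \eqref{eq:band}.

Now put $\epsilon=(1+|b'|)/(1+|b|)$. The region $\theta_0>\epsilon$ contributes $\lesssim\epsilon^{-\eta}/(1+|b|)=\zeta(b)$ to the integral in \eqref{eq:zeta}. Splitting the remaining region dyadically, we bound its contribution by a multiple of $\sum_{i\ge0}(2^{-i}\epsilon)^{1-\eta}/(1+|b'|)\lesssim\zeta(b)$. This proves \eqref{eq:zeta}, and hence
\begin{equation}\label{eq:means}
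\E Z(b)^2\le\E V_W(b)\lesssim\tau\zeta(b).
\end{equation}

\emph{Step 2: level sets.} If $\zeta(b)>z$, then $1+|b'|<1/z$ and $|b_0|<\{z(1+|b'|)^\eta\}^{-1/(1-\eta)}$. The set $\{\zeta>z\}$ is therefore empty for $z\ge1$, and for $z<1$ its volume is at most
\[
2z^{-1/(1-\eta)}\int_{|b'|<1/z}(1+|b'|)^{-\eta/(1-\eta)}\di b'.
\]
The sign of $\eta/(1-\eta)-d$ is that of $\eta-\beta_*$. Evaluating the integral in the three cases, we find
\[
\operatorname{vol}\{\zeta>z\}\lesssim\Xi(z):=z^{-p_0}L(z),\qquad z>0 .
\]
Here $p_0=\max\{D,1/(1-\eta)\}\ge2$, while $L(z)=\log(e+1/z)$ if $\eta=\beta_*$ and $L=1$ otherwise. Writing $\Psi=\Psi_\eta(h)$, we have in each case
\begin{equation}\label{eq:level}
h^D\,\Xi(\Psi)\lesssim1,\qquad\int_\Psi^\infty\Xi(z)\di z\le\Psi\,\Xi(\Psi).
\end{equation}
Moreover, $\Xi(uz)\le u^{-p_0-1}\Xi(z)$ for $0<u\le1$. With $p=p_0+2$ this gives
\begin{equation}\label{eq:layer}
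\int\min\{1,(\zeta(b)/z)^p\}\di b=\int_0^1pu^{p-1}\operatorname{vol}\{\zeta>uz\}\di u\lesssim\Xi(z).
\end{equation}

\emph{Step 3: tails.} For a sum of independent centered variables bounded by $B'$, with total variance $v$, Bennett's inequality bounds the two-sided tail at $x$ by $2(ev/(B'x))^{x/B'}$. For a sum of independent variables in $[0,B']$, with total mean $v$, Chernoff's inequality bounds the upper tail at $y$ by $(ev/y)^{y/B'}$. As in the Fuk--Nagaev inequalities \cite{FN71}, we take $B'$ proportional to the level.

Let $y\ge y_0:=4p^2B^2$. Apply the first bound to $Z(b)$ with $x=\sqrt y$ and $B'=x/p\ge2B$. Apply the second to $V_W(b)$ with $B'=y/p\ge B^2$. By \eqref{eq:means}, there is a constant $C$ such that both $F=Z^2$ and $F=V_W$ satisfy
\[
\Pb(F(b)>y)\le2\min\{1,(C\tau\zeta(b)/y)^p\},\qquad b\in\R^D,\ y\ge y_0 .
\]
The definition of $\cM_h$ gives $\cM_h(F)\le t+h^D\int(F-t)_+$ for every $t\ge0$. Choose $t=y_0+C\tau\Psi$ and substitute $y=C\tau z$. By \eqref{eq:layer} and \eqref{eq:level},
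\[
\E\,\cM_h(F)\le t+h^D\int_t^\infty\!\!\int\Pb(F(b)>y)\di b\di y
\lesssim t+\tau h^D\int_\Psi^\infty\Xi(z)\di z\lesssim B^2+\tau\Psi .\qedhere
\]
\end{proof}

Finally we bound the minimum of \eqref{eq:crit} by its value at truncated inverse density weights. These weights depend on the unknown design density and are used only in the analysis.

\begin{lem}\label{L:key}
Let \eqref{eq:below} hold with $\beta>0$. Let $1\le\lambda\le\log n$, $N=n/\lambda$ and $h\asymp h_N$. Put $\delta=N^{-1/(\beta+1)}$ and
\begin{equation}\label{eq:oracle}
W_j=\frac{\mathbf 1\{\Theta_{0,j}>\delta\}}{nf_\Theta(\Theta_j)} .
\end{equation}
Then $\E\,\cC_n(h,\lambda)\le\E\,\cC(W;h,\lambda)\lesssim h^{2\alpha+2D}$. If $\beta\ge1$, then also $\E|W|^2\lesssim h^{2\alpha+2D}$.
\end{lem}

\begin{proof}
By \eqref{eq:calib}, $\delta\lesssim h^{\alpha+D}$. By \eqref{eq:ftheta}, $|W|_\infty\le B$ for a constant $B\asymp1/(n\delta^\beta)=\delta/\lambda$. With $Z$ as in \eqref{eq:Z}, identity \eqref{eq:polar} gives
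\[
|\Delta_W(b)-Z(b)|=\Big|\int_{\theta\in S,\ \theta_0\le\delta}K(\theta\cdot b)\di\theta\Big|\lesssim\delta .
\]
Therefore
\[
\cC(W;h,\lambda)\lesssim\delta^2+\cM_h(Z^2)+\lambda\,\cM_h(V_W).
\]
If $\beta<1$, apply Lemma \ref{L:ridge} with $\eta=\beta$ and $\tau\asymp1/n$. It gives
\[
\E\,\cC(W;h,\lambda)\lesssim\delta^2+\Psi_\beta(h)/N\asymp\delta^2+\Psi_\beta(h)\Lambda(h).
\]
In each of the three cases $\Psi_\beta(h)\Lambda(h)=h^{2\alpha+2D}$, as required.

If $\beta\ge1$, use $\cM_h(F)\le\sup F$ and $V_W\le|W|^2$. Lemma \ref{L:max}, with $T_j=0$ and its parameter $\lambda$ equal to one, gives $\E\sup_bZ(b)^2\lesssim B^2+\E|W|^2$. Thus $\E\,\cC(W;h,\lambda)\lesssim\delta^2+\lambda\,\E|W|^2$, and
\[
\lambda\,\E|W|^2\lesssim\frac1N\int_{\theta\in S,\ \theta_0>\delta}\theta_0^{-\beta}\di\theta\lesssim
\begin{cases}
(\log N)/N,&\beta=1,\\
\delta^{1-\beta}/N=\delta^2,&\beta>1 .
\end{cases}
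\]
Both expressions are of order $h^{2\alpha+2D}$.
\end{proof}

\end{document}
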